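# The Exact Limits of Trustworthy Selection of Heterogeneous Treatment Effect Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo and Gao proposed choosing among heterogeneous treatment effect (HTE) estimators by reporting a set that contains the best one with a prescribed probability. We determine how small this set can be, for an arbitrary joint model of the propensity score and the outcome regressions. We assume no smoothness, convexity, learnability or stability. Although the data are unconfounded, the answer is described by unmeasured confounding. A model *hides* a confounded population if it can interpolate almost every finite sample from it. A candidate can be discarded if and only if it wins in no hidden population with the observed data law. The optimal exponential rate of false selection is the Kullback–Leibler divergence from the nearest hidden population in which the candidate wins. A single procedure, which searches over calibrated simulations of the ground truth, attains this rate at every law and has finite-sample error control. We also find the exact limit of the minimax detectable error gap, and hence a necessary and sufficient condition for uniformly consistent selection.

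## 1 Introduction

An analyst with several HTE estimators cannot score them against true effects, which are never observed. A common substitute is to score them on a simulation, but the verdict then depends on the simulator. Guo and Gao [1] instead build a confidence set for the best estimator from doubly robust relative errors [2]. They prove asymptotic coverage when the nuisance estimators are stable and their errors have product $o_p(n^{-1/2})$. They compare procedures empirically by the average number of false selections.

This leaves the limits of the task open. Given what the analyst is prepared to assume, which inferior estimators can be discarded at all? How few false selections can a valid procedure make? Existing optimality results give rates for particular nuisance classes or error budgets [5–8]. The classical impossibility results concern unrestricted nuisance functions [9–11].

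We answer both questions for every nuisance model, subject only to measurability. The main contributions are the following.

- **The smallest set.** We identify the candidates that no valid procedure can discard at a given law. They are exactly the winners in a sensitivity analysis determined by the model (Corollary 3.4).
- **The optimal exponent.** We give an exact formula for the best exponential rate of false selection. One procedure attains it at all laws, without nuisance estimation or sample splitting (Theorem 3.1).
- **The uniform limit.** A combinatorial dimension of the joint model determines the limit of the minimax detectable gap, including its constant (Theorem 3.6). No property of the separate propensity and outcome classes can do this.

**Organization.** Section 2 sets up the problem. Section 3 gives the procedure and the main theorems. Section 4 works out examples, and Section 5 concludes. Related work and the remaining proofs are in the Appendix.

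## 2 Preliminaries

### 2.1 Causal Background

We observe $n$ i.i.d. copies of $Z=(X,W,Y)\sim P$. The covariate $X$ lies in a Polish space $\mathcal X$, the treatment $W$ is binary, and $Y=Y(W)$. Write $e(x)=P(W=1\mid X=x)$ and $\mu_w(x)=E[Y\mid X=x,W=w]$.

**Assumption 2.1.** $(Y(0),Y(1))\perp W\mid X$, the outcome lies in $[0,1]$, and $\eta\le e\le1-\eta$ for a fixed $\eta>0$.

The nuisance triple $h_P=(e,\mu_0,\mu_1)$ takes values in $\Theta=[\eta,1-\eta]\times[0,1]^2$. For a point $u=(e,\mu_0,\mu_1)\in\Theta$, put

$$\tau(u)=\mu_1-\mu_0,\qquad b(u)=\big(e,\ e\mu_1,\ (1-e)\mu_0\big),$$

$$R(Z,u)=\big(W,\ WY,\ (1-W)Y\big)-b(u).$$

The conditional average treatment effect (CATE) is $\tau_P=\tau\circ h_P$. The residual satisfies $E[R(Z,h_P(X))\mid X]=0$.

A *model* is any nonempty set $\mathcal H$ of measurable maps $\mathcal X\to\Theta$. It may link the three functions, as shared representations and restrictions on the CATE do. Let $\mathcal P(\mathcal H)$ consist of the laws for which a version of $h_P$ lies in $\mathcal H$. The covariate law and the other features of the outcome law are unrestricted.

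For $x\in\mathcal X^k$ and $u\in\Theta^k$, define

$$\operatorname{dist}_k(x,u)=\inf_{h\in\mathcal H}\max_{j\le k}\|h(x_j)-u_j\|_\infty,\qquad \mathcal H[x]=\{u:\operatorname{dist}_k(x,u)=0\}.$$

Thus $\mathcal H[x]$ is the closure of the set of values that the model can take at $x$.

**Assumption 2.2 (Measurability).** Each $\operatorname{dist}_k$ is Borel.

This holds for countable models and for all the explicit models below. Both assumptions are in force throughout.

### 2.2 Evaluation Metrics: Relative Error

The candidates $\hat\tau_1,\dots,\hat\tau_p:\mathcal X\to[-2,2]$, with $p\ge2$, are fixed measurable functions. We need their relative errors in confounded populations too.

**Definition 2.3.** A *confounded population* is a law $Q$ of $(Z,U)$, with $U\in\Theta$, such that $E_Q[R(Z,U)\mid X,U]=0$. Its observable law is the marginal $Q_Z$. Its CATE is $\tau_Q(X)=E_Q[\tau(U)\mid X]$.

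Here $U$ is an unmeasured confounder that records a unit's own propensity and mean outcomes. We regard $P$ as the special case $U=h_P(X)$. Define

$$d_{rs}(x,u)=(\hat\tau_r(x)-\tau(u))^2-(\hat\tau_s(x)-\tau(u))^2\in[-9,9].$$

This function is affine in $\tau(u)$. The *relative error* [2] is therefore

$$\delta_Q(r,s)=E_Q(\hat\tau_r-\tau_Q)^2-E_Q(\hat\tau_s-\tau_Q)^2=E_Q\,d_{rs}(X,U).$$

The *gap* of candidate $r$ is $G_r(Q)=\max_s\delta_Q(r,s)\ge0$. The candidate *wins* in $Q$ if $G_r(Q)=0$.

**Definition 2.4.** A confounded population $Q$ is *hidden* in $\mathcal H$ if, for every $k$, i.i.d. draws from $Q$ satisfy

$$(U_1,\dots,U_k)\in\mathcal H[X_1,\dots,X_k]\quad\text{almost surely.}$$

Every $P\in\mathcal P(\mathcal H)$ is hidden. A rich model also hides populations in which $U$ is not a function of $X$.

### 2.3 Problem Formalization

A procedure returns a set $\hat{\mathcal S}\subseteq[p]$ and may be randomized. Fix $\alpha\in(0,1)$.

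**Definition 2.5.** A procedure with sample size $n$ is *trustworthy* if there is a $t>0$ such that

$$P^n(r\in\hat{\mathcal S})\ge1-\alpha\quad\text{whenever }P\in\mathcal P(\mathcal H)\text{ and }G_r(P)\le t.$$

This is the coverage requirement of [1], made uniform over the model. The tolerance $t$ may depend on $n$ and be arbitrarily small. It only settles exact ties; see the end of Appendix B.

We seek a trustworthy procedure that makes $P^n(r\in\hat{\mathcal S})$ as small as possible for each non-winner $r$. The sum of these probabilities is the average number of false selections.

## 3 Testing Procedures

### 3.1 A Naive Approach

Stein's lemma suggests that the best false-selection probability is about $e^{-nK}$, where

$$K=\inf\{\mathrm{KL}(P'\|P):P'\in\mathcal P(\mathcal H),\ G_r(P')=0\}.$$

Under overlap, relative errors are Lipschitz in total variation. So this $K$ is positive for every non-winner. The following example shows that it is the wrong quantity.

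Let $\eta=1/4$, and let $\mathcal H$ contain all measurable maps. Under $P$, let $X$ be uniform on $[0,1]$, let $e\equiv3/8$, and let $Y$ be Bernoulli$(1/2)$ in both arms. Compare the correct candidate $0$ with a constant $c>0$.

Now take a binary outcome and a confounder independent of $X$, with

$$U=(1/4,\,5/9,\,1)\ \text{ with probability }3/4,\qquad U=(3/4,\,0,\,0)\ \text{ otherwise.}$$

This population is hidden, has observable law $P$, and has CATE $1/3$. No confounded population with observable law $P$ has a larger average effect, because

$$E\tau(U)\le4E[WY]-\tfrac43E[(1-W)Y]=\tfrac13 .$$

By Corollary 3.4 below, $c$ can be discarded exactly when $c>2/3$. For smaller $c$, no amount of data helps.

### 3.2 Proposed Method

**Motivation.** A single simulated ground truth may be wrong. We therefore consider every ground truth that the model allows and that passes some calibration checks. We keep a candidate if it nearly wins under one of them.

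#### 3.2.1 Testing Rule

Fix a countable algebra generating the Borel sets of $\mathcal X$. Let $f_1,f_2,\dots$ enumerate the functions

$$(x,u)\mapsto 1_A(x)\,u^\beta\,\mathbf e,$$

where $A$ belongs to the algebra, $u^\beta$ is a monomial, and $\mathbf e$ is a coordinate vector of $\mathbb R^3$. With $N=n$ checks, set

$$\varepsilon_n=\sqrt{\frac2n\log\frac{2(N+p^2)}{\alpha}}.\tag{1}$$

> **Algorithm 1: Selection by calibrated simulation**
>
> 1. Call $u\in\mathcal H[X_1,\dots,X_n]$ *calibrated* if
> $$\Big|\frac1n\sum_{i=1}^n\langle f_j(X_i,u_i),R(Z_i,u_i)\rangle\Big|\le\varepsilon_n\quad\text{for all }j\le N.$$
> 2. Put $r$ in $\hat{\mathcal S}_n$ if some calibrated $u$ satisfies
> $$\frac1n\sum_{i=1}^nd_{rs}(X_i,u_i)\le10\,\varepsilon_n\quad\text{for all }s.$$

#### 3.2.2 FWER Control and Optimality

With $\inf\emptyset=\infty$, define

$$K_r(P)=\inf\{\mathrm{KL}(Q_Z\|P):\ Q\text{ is hidden in }\mathcal H\text{ and }r\text{ wins in }Q\}.\tag{2}$$

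**Theorem 3.1 (Optimal trustworthy selection).** The following hold for every model $\mathcal H$ and every list of candidates.

(i) Algorithm 1 is trustworthy at every $n$. It also controls the familywise error rate (FWER): all winners are retained together with probability at least $1-\alpha$.

(ii) For every $P\in\mathcal P(\mathcal H)$ and every $r$,
$$\lim_{n\to\infty}-\frac1n\log P^n(r\in\hat{\mathcal S}_n)=K_r(P).$$

(iii) Every sequence of trustworthy procedures $\tilde{\mathcal S}_n$, even one designed for this $P$, satisfies
$$\limsup_{n\to\infty}-\frac1n\log P^n(r\in\tilde{\mathcal S}_n)\le K_r(P).$$

The infimum in (2) is attained whenever it is finite.

**Proof.** We use two propositions, proved in Appendices B and C. The first says that hidden populations are an obstacle for every procedure. The second says that they are the only obstacle for Algorithm 1.

**Proposition 3.2 (Coverage extends to hidden populations).** If $\tilde{\mathcal S}$ is trustworthy and $r$ wins in a hidden population $Q$, then $Q_Z^n(r\in\tilde{\mathcal S})\ge1-\alpha$.

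**Proposition 3.3 (Survival produces a hidden population).** Run Algorithm 1 with any thresholds $\varepsilon_n\to0$. Suppose that
$$\kappa=\liminf_{n\to\infty}-\frac1n\log P^n(r\in\hat{\mathcal S}_n)<\infty .$$
Then $r$ wins in a hidden population $Q$ with $\mathrm{KL}(Q_Z\|P)\le\kappa$.

For (i), let $u^0_i=h_P(X_i)$. At $u^0$, each check averages independent centered variables in $[-1,1]$. By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$,

$$u^0\text{ is calibrated}\quad\text{and}\quad\max_{r,s}\Big|\frac1n\sum_id_{rs}(X_i,u_i^0)-\delta_P(r,s)\Big|\le9\varepsilon_n.\tag{3}$$

On this event, every $r$ with $G_r(P)\le\varepsilon_n$ is retained.

For (iii), take $Q$ as in (2) with $K=\mathrm{KL}(Q_Z\|P)<\infty$, and let $a>0$. By the law of large numbers, the log likelihood ratio of $Q_Z^n$ to $P^n$ is at most $n(K+a)$ with $Q_Z^n$-probability tending to one. Proposition 3.2 and a change of measure give
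$$P^n(r\in\tilde{\mathcal S}_n)\ge e^{-n(K+a)}\,(1-\alpha-o(1)).$$
Let $a\downarrow0$ and take the infimum over $Q$.

For (ii), parts (i) and (iii) bound the limit superior by $K_r(P)$. This settles the case $\kappa=\infty$. Otherwise Proposition 3.3 gives
$$K_r(P)\le\mathrm{KL}(Q_Z\|P)\le\kappa\le K_r(P).$$
This proves both the limit and attainment. ∎

**Corollary 3.4 (The smallest set).** For $P\in\mathcal P(\mathcal H)$, let
$$\mathcal S^*(P)=\{r:\ r\text{ wins in some hidden }Q\text{ with }Q_Z=P\}.$$

(a) At every sample size, every trustworthy procedure retains each $r\in\mathcal S^*(P)$ with probability at least $1-\alpha$.

(b) Algorithm 1 retains each other candidate with exponentially small probability. Its average number of false selections has the optimal exponent $\min_{r:G_r(P)>0}K_r(P)$.

(c) $\mathcal S^*(P)$ equals the set of winners for every list of candidates if and only if $\tau_Q=\tau_P$ almost surely for every hidden $Q$ with $Q_Z=P$.

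**Proof.** Part (a) is Proposition 3.2. By attainment, $K_r(P)=0$ exactly when $r\in\mathcal S^*(P)$, which gives (b). For (c), equal CATEs give equal relative errors. If $\tau_Q\ne\tau_P$, take the list $\{\tau_P,\tau_Q\}$. Its second member loses in $P$ but wins in $Q$. ∎

**Other criteria.** The proof of Theorem 3.1 uses only that the $d_{rs}$ are bounded, measurable in $x$ and continuous in $u$. After rescaling, it therefore also covers selection by policy value or by absolute error.

#### 3.2.3 Uniform Guarantees

We next ask which gaps can be detected uniformly over the model. To fix the scale, consider lists with $\|\hat\tau_r-\hat\tau_s\|_\infty\le1$. Let $\Delta_n$ be the infimum of the $\Delta\ge0$ such that, for every such list of length $p$, some procedure satisfies

$$\inf_{P\in\mathcal P(\mathcal H)}P^n\Big(\{r:G_r(P)=0\}\subseteq\hat{\mathcal S}\subseteq\{r:G_r(P)\le\Delta\}\Big)\ge1-\alpha .$$

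Write $\nu b$ and $\nu\tau$ for expectations under a law $\nu$ on $\Theta$.

**Definition 3.5 (Confounding dimension).** A pair $(B,B')$ of finite subsets of $\Theta$ is *$(\gamma,\rho)$-confounded* if there are laws $\nu$ on $B$ and $\nu'$ on $B'$ with
$$\|\nu b-\nu'b\|_1\le\rho\qquad\text{and}\qquad|\nu\tau-\nu'\tau|\ge\gamma .$$
Let $D(\gamma,\rho)$ be the supremum of the $m\ge0$ for which there are $x\in\mathcal X^m$ and $(\gamma,\rho)$-confounded pairs $(B_j,B'_j)$ such that
$$\operatorname{dist}_m(x,u)\le\rho\quad\text{for all }u\in\textstyle\prod_jB_j\ \cup\ \prod_jB'_j .$$
Finally, let $\omega(\mathcal H)=\sup\{\gamma\ge0:D(\gamma,\rho)=\infty\text{ for all }\rho>0\}$.

**Theorem 3.6 (Minimax detectable gap).** Let $\alpha\le1/4$. There are universal constants $C,c>0$ such that the following hold for every model and every $\gamma>0$.

(i) For every $\rho\in(0,1]$,
$$\Delta_n\le2\gamma+\frac C\rho\sqrt{\frac{(D(\gamma,\rho)+1)\log^2(2n/\rho)+\log(p/\alpha)}{n}} .$$
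Algorithm 1 achieves this bound once further checks are added.

(ii) If $D(\gamma,c/n)\ge Cn^2$, then $\Delta_n\ge2\gamma-1/n$.

Consequently, $\Delta_n\to2\omega(\mathcal H)$ whenever $\log p=o(n)$. Uniformly consistent selection is possible if and only if $\omega(\mathcal H)=0$.

The proof is in Appendix D. It also shows that one procedure can be optimal in the senses of Theorems 3.1 and 3.6 at once.

## 4 Examples

**Learnable or monotone propensity scores.** Let $Q$ be hidden with $Q_Z=P$. If the first coordinate of $U$ is a function of $X$, then Definition 2.3 gives $\tau_Q=\tau_P$.

Otherwise there are numbers $a<a'$ and a set $A$ of positive probability with the following property. Given $X=x\in A$, that coordinate falls below $a$ and above $a'$, each with positive probability. By Definition 2.4, the model's propensity scores then realize all high–low patterns on almost every tuple from $A$.

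This is impossible if the propensity class has finite fat-shattering dimension at every scale. In that case all non-winners are discarded exponentially fast.

Now assume only that $e$ is coordinatewise nondecreasing on $[0,1]^d$, with $d\ge2$.

- If $X$ has a Lebesgue density, then $A^2$ contains a positive measure of ordered pairs, by the Lebesgue density theorem. The pattern (high, low) cannot occur on them. Again all non-winners are discarded.
- If $X$ is nonatomic and its coordinates sum to one, then no two sample points are ordered. Monotonicity then imposes nothing, and $\mathcal S^*(P)$ is the same as in the unrestricted model.

Algorithm 1 is optimal in both cases without being told which one holds.

**A propensity score known up to a band.** Suppose the model says only that $a(x)\le e(x)\le a'(x)$ for given measurable functions, and that $X$ is nonatomic. Sample points are then distinct. So a population with $Q_Z=P$ is hidden exactly when its latent propensity obeys the same band. For suitable bands, $\mathcal S^*(P)$ is thus the set of possible winners under the sensitivity models of Tan [20] and of Masten and Poirier [21]. Assuming unconfoundedness removes no further candidate.

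**Shared representations.** Consider $h=F\circ\phi$ with an unrestricted representation $\phi$ and a head $F$ from a finite list. This idealizes the architecture [22] used in [1]. For nonatomic $X$, a population with $Q_Z=P$ is hidden exactly when $U$ lies almost surely in the closed range of one head.

Let $\mathcal X$ be infinite and $\eta\le1/4$. Take two heads with ranges
$$B=\{(\tfrac14,\tfrac12,\tfrac34),(\tfrac34,\tfrac12,\tfrac14)\},\qquad B'=\{(\tfrac14,\tfrac12,\tfrac14),(\tfrac34,\tfrac12,\tfrac34)\}.$$
On $B$ we have $\tau=\frac12-e$, and on $B'$ we have $\tau=e-\frac12$. Each head alone therefore gives $\omega=0$.

Now allow both heads. The weights $(3/4,1/4)$ give $\nu b=\nu'b=(3/8,3/16,5/16)$, with mean effects $1/8$ and $-1/8$. Hence $\omega\ge1/4$. All three models have the same propensity class and the same outcome classes. No criterion based on those separate classes can decide whether selection is possible.

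## 5 Conclusion

Trustworthy selection is limited exactly by the confounded populations that the nuisance model can interpolate. They determine which candidates must be kept and how quickly the others can be removed. A search over calibrated simulations attains these limits.

Three questions remain. Algorithm 1 is a feasibility problem over the model, and we do not claim that it can be solved efficiently in general. Theorem 3.1 concerns fixed laws and does not address gaps of order $n^{-1/2}$. The finite-sample bounds in Theorem 3.6 have the same limit but do not have matching rates.

## Appendix A. Related Work

**Evaluation of HTE estimators.** Relative errors are due to Gao [2]. Guo and Gao [1] combine them with argmin inference [3, 4]. Lan and Syrgkanis [5] prove oracle inequalities with a product of nuisance errors as remainder. Sharper nuisance dependence is known for effect estimation in Hölder classes [6] and with black-box learners [7, 8]. These results do not characterize which candidates can be discarded in a general model.

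**Limits of testing.** Randomized nuisance functions underlie the impossibility results [9–11]. Proposition 3.2 adapts the sample–resample argument used by Barber [11]. To our knowledge, its converse for arbitrary models and the formula (2) are new.

The Kraft–Le Cam criterion [12] describes testability through mixtures of $n$-fold product laws. In contrast, the divergence in (2) involves one observation. Hoeffding [13] obtained universally optimal exponents on finite alphabets. Our conditioning argument follows Csiszár [14], and optimizing over all laws that pass a fit check follows Donoho [15].

**Learning theory.** Our checks are multicalibration constraints [17]. Definition 2.4 is inspired by the almost-sure shattering in Talagrand's Glivenko–Cantelli criterion [16]. Hu and Peale [18] characterize learning problems with two separate classes by their jointly shattered sets. Lemma D.1 adapts the counting argument of Alon et al. [19] to pairs of lists.

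## Appendix B. Proof of Proposition 3.2

Fix $n$, and let $t$ be the tolerance of the procedure. Let $Q(\cdot\mid x,u)$ be a regular conditional law of $(W,Y)$. For almost every $(x,u)$, its propensity and two outcome means are given by $u$.

Draw $(X_j,U_j)_{j\le m}$ i.i.d. from $Q$, and form the law
$$P_*=\frac1m\sum_{j=1}^m\delta_{X_j}\otimes Q(\cdot\mid X_j,U_j).$$
Since $r$ wins in $Q$, the event
$$A_m=\Big\{\max_s\frac1m\sum_jd_{rs}(X_j,U_j)<t\Big\}$$
has probability tending to one.

Since $Q$ is hidden, almost surely there are $h_l\in\mathcal H$ with $h_l(X_j)\to U_j$ for all $j\le m$. In particular, equal covariates have equal values of $U$.

Fix such a realization in $A_m$. Modify $P_*$ into a law $P_l$ with nuisance triple $h_l$, as follows. Keep the covariate law and reset the treatment probabilities. Then correct each conditional outcome mean by mixing in a point mass at $0$ or $1$. The mixing weights tend to zero, so $P_l\to P_*$ in total variation.

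We have $P_l\in\mathcal P(\mathcal H)$, and $G_r(P_l)\le t$ for large $l$. Hence $P_*^n(r\in\tilde{\mathcal S})\ge1-\alpha$ almost surely on $A_m$.

Now average over the $m$ draws. A sample of size $n$ from $P_*$ uses distinct indices with probability at least $1-n^2/m$. Given distinct indices, its averaged law is $Q_Z^n$. Therefore
$$Q_Z^n(r\in\tilde{\mathcal S})\ge(1-\alpha)\Pr(A_m)-n^2/m .$$
Let $m\to\infty$. ∎

If coverage is required only for exact winners, the same proof applies to every hidden $Q$ with $\delta_Q(r,s)<0$ for all $s\ne r$. The tolerance is needed only for populations in which $r$ ties.

## Appendix C. Proof of Proposition 3.3

We condition on the survival of $r$ and pass to a limit of the data together with the simulation that retains it. Let $F_n=\{r\in\hat{\mathcal S}_n\}$. Work along a subsequence on which $-n^{-1}\log P^n(F_n)\to\kappa$.

**Step 1: An exchangeable array.** The constraints in Algorithm 1, including $\operatorname{dist}_n(X,u)=0$, are measurable in the data and continuous in $u\in\Theta^n$. Apply the measurable maximum theorem [23, Theorem 18.19] to minimize their largest violation over this compact set. It shows that $F_n$ is measurable and that a feasible $u$ can be chosen measurably on $F_n$.

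Draw $Z_{1:n}$ from $P^n(\cdot\mid F_n)$, let $U_{1:n}$ be this choice, and permute the pairs $(Z_i,U_i)$ uniformly at random. The constraints are permutation invariant. So they still hold, and the law of $Z_{1:n}$ is unchanged.

Let $M_{n,k}$ be the law of the first $k$ pairs, and $M^Z_{n,k}$ its data marginal. Relative entropy with respect to a product measure is superadditive over blocks. Hence
$$\mathrm{KL}(M^Z_{n,k}\|P^k)\le\frac{-\log P^n(F_n)}{\lfloor n/k\rfloor}\longrightarrow k\kappa .\tag{4}$$

**Step 2: Passing to the limit.** We use the standard entropy inequality
$$M(A)\le\frac{\mathrm{KL}(M\|P^k)+\log2}{\log(1/P^k(A))}.\tag{5}$$
By (4), (5) and compactness of $\Theta$, the sequence $(M_{n,k})_n$ is tight for each $k$. Along a diagonal subsequence, $M_{n,k}\to M_k$ weakly for all $k$. Lower semicontinuity of relative entropy gives
$$\mathrm{KL}(M_k^Z\|P^k)\le k\kappa.\tag{6}$$

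The laws $M_k$ are consistent and exchangeable. By de Finetti's theorem, $M_k=E[Q^{\otimes k}]$ for a random probability measure $Q$ on the space of $(Z,U)$.

We need more than weak convergence. We claim that
$$\int g\,dM_{n,k}\to\int g\,dM_k\tag{7}$$
for every bounded $g(z_{1:k},u_{1:k})$ that is measurable in $z$ and continuous in $u$.

To see this, view $z\mapsto g(z,\cdot)$ as a measurable map into the separable space $C(\Theta^k)$. By Lusin's theorem, it is continuous on a compact set $A$ with $P^k(A^c)$ as small as we like. By Tietze's theorem, $g$ agrees on $A\times\Theta^k$ with a continuous function having the same bound. By (4)–(6), $A^c$ has uniformly small probability under $M^Z_{n,k}$ and $M^Z_k$. Weak convergence now gives (7).

**Step 3: $Q$ is hidden and $r$ wins in it.** Apply (7) to $g=\operatorname{dist}_k$, which vanishes almost surely under $M_{n,k}$. It follows that $Q$ almost surely satisfies the interpolation condition of Definition 2.4 for all $k$.

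Next, let $\psi(z,u)$ be bounded, measurable in $z$ and continuous in $u$. Exchangeability and (7) give, for every $k$,
$$E\Big(\frac1n\sum_i\psi(Z_i,U_i)\Big)^k=E\prod_{i\le k}\psi(Z_i,U_i)+o(1)\longrightarrow E\,(Q\psi)^k .$$
These variables are bounded, so the empirical mean of $\psi$ converges in law to $Q\psi$.

Take $\psi=d_{rs}$, and then $\psi=\langle f_j,R\rangle$. Since $\varepsilon_n\to0$, almost surely
$$Qd_{rs}\le0\ \text{ for all }s,\qquad Q\langle f_j,R\rangle=0\ \text{ for all }j.$$
By the Stone–Weierstrass and monotone class theorems, the second family of identities implies $E_Q[R\mid X,U]=0$. Thus $Q$ is almost surely a hidden confounded population in which $r$ wins.

**Step 4: The divergence.** Let $\mathcal A$ be a finite measurable partition of the space of $Z$. Let $C_1,\dots,C_k$ be the cells of $k$ draws that are i.i.d. from $Q_Z$ given $Q$. Then
$$k\,E\,\mathrm{KL}(Q_Z|_{\mathcal A}\,\|\,P|_{\mathcal A})=\mathrm{KL}\big(\mathrm{law}(C_{1:k})\,\|\,(P|_{\mathcal A})^k\big)+I(Q;C_{1:k}).$$

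The first term is at most $k\kappa$, by (6) and data processing. The cell counts are sufficient for $Q$, so the mutual information is at most $|\mathcal A|\log(k+1)$. Divide by $k$ and let $k\to\infty$.

Finally, refine $\mathcal A$ along a generating sequence of partitions. Monotone convergence gives $E\,\mathrm{KL}(Q_Z\|P)\le\kappa$. Some realization of $Q$ therefore has divergence at most $\kappa$ and all the properties in Step 3. ∎

## Appendix D. Proof of Theorem 3.6

### D.1 A Covering Lemma

Let $\Sigma$ be a finite set. Let $\mathcal B$ be a family of pairs $(B,B')$ of nonempty subsets of $\Sigma$ with $|B|+|B'|\le10$. We use three terms.

- A pair of lists $L,L'\subseteq\Sigma$ is *free* if no $(B,B')\in\mathcal B$ has $B\subseteq L$ and $B'\subseteq L'$.
- A *pattern* is a set $S\subseteq[n]$ together with a pair $(B_i,B_i')\in\mathcal B$ for each $i\in S$.
- Sets $V_1,V_2\subseteq\Sigma^n$ *realize* the pattern if their projections on $S$ contain $\prod_{i\in S}B_i$ and $\prod_{i\in S}B'_i$, respectively. Any two nonempty sets realize the empty pattern.

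**Lemma D.1.** Suppose that $(V,V)$ realizes no pattern with $|S|>D$. Put $M=11D\log(1+n|\mathcal B|)$. There is a family $\mathcal C$ of at most $(1+n|\Sigma|^2)^M$ sequences of free pairs $(L_i,L'_i)_{i\le n}$ with the following property. For all $v,v'\in V$, some sequence in $\mathcal C$ has $(v_i,v'_i)\in L_i\times L'_i$ for all but at most $M$ indices.

**Proof.** Let $N_i(V_1,V_2)$ count the realized patterns with $S\subseteq\{i,\dots,n\}$. Initially $N_1(V,V)\le(1+n|\mathcal B|)^D$.

We scan the coordinates while maintaining sets $V_1\ni v$ and $V_2\ni v'$, both initially equal to $V$. At coordinate $i$, write $J=N_i(V_1,V_2)$. A superscript $a$ denotes restriction to the vectors whose $i$th entry is $a$. Set
$$L_i=\{a:N_{i+1}(V_1^a,V_2)>\tfrac{10}{11}J\},\qquad L'_i=\{a:N_{i+1}(V_1,V_2^a)>\tfrac{10}{11}J\}.$$

This pair is free. Suppose instead that it contains $(B,B')\in\mathcal B$. Let $\mathcal W$ be the set of patterns counted by $N_{i+1}(V_1,V_2)$, so that $|\mathcal W|\le J$. The elements of $B$ and $B'$ give at most ten subsets of $\mathcal W$, each of size greater than $10J/11$. Their intersection has more than $J/11$ members. Each member extends, by placing $(B,B')$ at $i$, to another pattern realized by $(V_1,V_2)$. Hence $J>|\mathcal W|+J/11>J$, a contradiction.

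If $(v_i,v'_i)\in L_i\times L_i'$, leave the two sets unchanged. Otherwise call $i$ exceptional, and replace the sets by $V_1^{v_i}$ and $V_2^{v'_i}$.

The count never increases and stays at least one. At each exceptional index it falls to at most $10/11$ of its value. So there are at most $M$ exceptional indices. Their positions and entries determine all the lists, which bounds $|\mathcal C|$. ∎

### D.2 The Upper Bound

Assume $D=D(\gamma,\rho)<\infty$, and condition on $X=(X_1,\dots,X_n)$. Let $\Sigma\subset\Theta$ be a $(\rho/n)$-net in the supremum norm with $|\Sigma|\le(2n/\rho)^3$. Set
$$V=\{v\in\Sigma^n:\operatorname{dist}_n(X,v)\le\rho/n\}.$$
Let $\mathcal B$ consist of the $(\gamma,\rho)$-confounded pairs of subsets of $\Sigma$ with at most five elements each. Then $|\mathcal B|\le|\Sigma|^{10}$. Lemma D.1 applies and gives
$$M+\log|\mathcal C|\le CD\log^2(2n/\rho).$$

**The additional checks.** Let $(L,L')$ be a free pair of nonempty lists. By Carathéodory's theorem, any law on a list can be replaced by one with at most five atoms and the same mean of $(b,\tau)\in\mathbb R^4$. Since also $|\tau|\le1$, all laws $\nu$ on $L$ and $\nu'$ on $L'$ satisfy
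$$|\nu\tau-\nu'\tau|\le\gamma+\frac2\rho\|\nu b-\nu'b\|_1 .$$
By the minimax theorem, for each sign $\sigma$ there is a vector $\lambda^\sigma$ with $\|\lambda^\sigma\|_\infty\le2/\rho$ and
$$\sigma\,(\tau(a)-\tau(a'))\le\gamma+\langle\lambda^\sigma,b(a)-b(a')\rangle\quad\text{for all }a\in L,\ a'\in L'.\tag{8}$$
If a list is empty, set $\lambda^\sigma=0$.

Take a sequence in $\mathcal C$ and a pair $(r,s)$. Put $g_i=(\hat\tau_s-\hat\tau_r)(X_i)$ and $\lambda_i=|g_i|\lambda^{\operatorname{sign}g_i}$, using the lists at coordinate $i$. Add to Algorithm 1 the check
$$\Big|\frac1n\sum_i\frac\rho6\langle\lambda_i,R(Z_i,u_i)\rangle\Big|\le\varepsilon_n .$$
Do this for all sequences and pairs, and use $N=n+p^2|\mathcal C|$ in (1), with $|\mathcal C|$ replaced by its upper bound. At $u^0$, the new summands are conditionally independent, centered and bounded by one. So (3) still holds with probability at least $1-\alpha$, and on that event all winners are retained.

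**The gap of a retained candidate.** Work on the event (3), and suppose that a calibrated $u$ retains $r$. Round $u^0$ and $u$ to elements of $V$, and take the sequence that Lemma D.1 provides for them.

Apply (8) at the nonexceptional indices. Each exceptional index costs at most $8/\rho$. Rounding costs at most $C/n$ per index. Hence
$$\frac1n\sum_ig_i\big(\tau(u_i^0)-\tau(u_i)\big)\le\gamma+\frac1n\sum_i\langle\lambda_i,b(u_i^0)-b(u_i)\rangle+\frac{8\min(M,n)}{\rho n}+\frac Cn .$$
Both vectors are calibrated, and $b(u_i^0)-b(u_i)=R(Z_i,u_i)-R(Z_i,u_i^0)$. So the average on the right is at most $12\varepsilon_n/\rho$.

Finally, $d_{rs}(X_i,u_i^0)-d_{rs}(X_i,u_i)=2g_i(\tau(u_i^0)-\tau(u_i))$. Together with (3) and the retention rule, this gives
$$\delta_P(r,s)\le2\gamma+19\varepsilon_n+\frac{24\varepsilon_n}{\rho}+\frac{16}{\rho}\sqrt{\frac Mn}+\frac Cn .$$
This holds for all $s$, which proves (i).

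### D.3 The Lower Bound

Let $m=1024n^2$ and $\rho=c/n$ with $c\le1/32$. Suppose that $D(\gamma,\rho)\ge2m$. Keep $m$ indices at which the difference of mean effects has the same sign. After exchanging the two families if needed, we have $\nu_j'\tau-\nu_j\tau\ge\gamma$ for all $j\le m$.

We define two priors. Draw $u$ from $\bigotimes_j\nu_j$ or from $\bigotimes_j\nu_j'$, and choose $h_u\in\mathcal H$ within $2\rho$ of $u$ at all the $x_j$. Let $P_u$ draw $j$ uniformly, set $X=x_j$, and generate $W$ and a binary $Y$ from $h_u(x_j)$.

Put
$$\bar\tau=\frac1m\sum_j\nu_j\tau,\qquad a=4\rho+\frac4{\sqrt m}\le\frac1{4n}.$$
By Chebyshev's inequality, the average effect is at most $\bar\tau+a$ under the first prior and at least $\bar\tau+\gamma-a$ under the second. Each statement holds with probability at least $15/16$.

Take the constant candidates $\hat\tau_1=\bar\tau+a-\frac12$ and $\hat\tau_2=\dots=\hat\tau_p=\bar\tau+a+\frac12$. In the first case, candidate 1 wins. In the second, its gap is at least $2\gamma-4a\ge2\gamma-1/n$.

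If $\Delta_n<2\gamma-1/n$, the event $\{1\in\hat{\mathcal S}\}$ would separate the two mixture laws of the sample by at least
$$2\cdot\tfrac{15}{16}\cdot\tfrac34-1>0.4 .$$
However, the sampled indices are distinct except with probability at most $n^2/m$. The law of a binary pair $(W,Y)$ is affine in $b(u)$. Given distinct indices, the two mixtures are therefore within $C'n\rho$ in total variation of the product laws with moment vectors $\nu_jb$ and $\nu_j'b$, respectively. These two product laws are within $C'n\rho$ of each other, where $C'$ is universal.

The total variation between the mixtures is thus at most $n^2/m+3C'c$. For small $c$ this is below $0.4$, a contradiction. This proves (ii).

### D.4 The Limit

For $\gamma>\omega(\mathcal H)$, some $D(\gamma,\rho)$ is finite, so (i) gives $\limsup\Delta_n\le2\gamma$. For $0<\gamma<\omega(\mathcal H)$, part (ii) applies at every $n$. Hence $\Delta_n\to2\omega(\mathcal H)$.

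To obtain both forms of optimality at once, let $\gamma_n\downarrow\omega(\mathcal H)$ and vary $\rho_n$ slowly enough that the remainder in (i) tends to zero. Then $\varepsilon_n\to0$. The enlarged procedure is trustworthy, and its output is contained in that of Algorithm 1 run with the same thresholds. By Proposition 3.3 and Theorem 3.1(iii), it also has exponent $K_r(P)$ at every law. ∎
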